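# Differentially Private Multiscale Mismatch Tracking with the Optimal Trade-off Between Privacy, Cost and Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies constraint-coupled resource allocation among $n$ agents when an attacker reads every message and the whole local problem of each agent must remain $\epsilon$-differentially private. For large networks, we determine the trade-off between privacy, cost and supply–demand mismatch up to absolute constants. The result holds for general convex costs and constraints and for every norm on the mismatch. There is a threshold of order $\sqrt n\,\mathbb E\|G\|/\epsilon$, where $G$ is a standard Gaussian vector, below which no algorithm can guarantee to keep the mismatch. Above it, the best possible excess cost is doubly exponentially small in the squared mismatch allowance. A multiscale mismatch tracking algorithm attains this trade-off with $n$ noisy reports in total, and the matching lower bound covers all interactive algorithms. Finally, for microgrids that can operate in isolation, we determine the share of the benefit of coordination that is attainable below the threshold.

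## I. Introduction

In a distributed resource allocation problem (DRAP), agents such as microgrids or charging stations minimize their total cost while keeping several shared resources in balance. They coordinate by exchanging prices and quantities. These messages can disclose their costs, capacities and demands.

Differential privacy is a standard remedy. Algorithms with a trusted coordinator are given in [2]–[5]. In particular, the dual method of [3] treats general separable convex programs, with a cost loss proportional to a bound on the prices. Without a coordinator, noisy tracking algorithms are developed in [6], [7], and the resulting constraint violation is left as an open issue in [7]. Online allocation under several privacy models is studied in [8].

The starting point of this paper is the algorithm diff-DMAC of Wu, Zhu, Liu and Guan [1], which treats coupling matrices and local constraints against an attacker who sees all communication. Their analysis traces the entire limiting error to one quantity, the noise accumulated in the supply–demand mismatch. This raises three questions. Is that mismatch unavoidable? Once it is tolerated, must any cost be lost as well? And can the whole local problem be protected, given that the adjacency relation in [1] covers only translations?

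In this paper, all three questions are answered. After normalizing capacities and prices, let $\beta^\star$ be the smallest mismatch at which a private algorithm can keep the total cost at most $\alpha$ above the optimum with probability $1-\delta$. For every norm and all large $n$, we prove that

$$\beta^\star\asymp\min\Big\{n,\ \frac{\sqrt n}{\epsilon}\Big(\mathbb E\|G\|+\sqrt{\ln(\Lambda/\delta)}\Big)\Big\},\qquad \Lambda=\ln\Big(e+\frac{\sqrt n}{\epsilon\alpha}\Big).\tag{1}$$

Privacy holds against arbitrary replacement of an agent's cost, constraint set, coupling matrix and demand. No smoothness, strong convexity or rank condition is needed.

One point of this trade-off can be assembled from known tools. In the Euclidean norm with $m$ resources, a dual subgradient method with the randomizer of [9] gives cost loss and mismatch both of order $\sqrt{nm}/\epsilon$. Related lower bounds for mean estimation appear in [9]–[11]. An iterated logarithm is also known in parameter-free stochastic optimization [12], [13], where it multiplies the size of the gradient noise. In (1) it is only added to the dimension term. Our lower bound moreover allows each agent to choose its allocation secretly from its own data, so an algorithm need not estimate any price.

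Several ingredients are borrowed. The randomizer is a Gaussian form of that in [9], see also [14]. Gaussian smoothing of a potential comes from [15]. The price rule follows Blackwell's approachability principle and the time-selection technique of [16]. The lower bounds use the product structure of transcripts [17], and one of them adapts the augmented-index argument [18].

Section II formulates the problem and Section III develops the algorithm. Section IV analyzes its accuracy. Section V proves its privacy and optimality. Section VI treats multi-microgrid systems, and Section VII concludes.

*Notation:* The Euclidean norm is $|\cdot|$. The mismatch is measured in an arbitrary norm $\|\cdot\|$ on $\mathbb R^m$, scaled so that $\max_{|v|=1}\|v\|=1$, with dual norm $\|\cdot\|_*$. Fix $v_0$ with $|v_0|=\|v_0\|=1$. Any subgradient of $\|\cdot\|$ at $v_0$ is one of $|\cdot|$, so $\|v_0\|_*=1$. Let $G\sim N(0,I_m)$ and $w=\mathbb E\|G\|\le\sqrt m$. The constants in $\asymp$ and $\Theta(\cdot)$ are absolute. We use the following standard facts [19], [20].

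- *Hoeffding's lemma:* if $X$ lies in an interval of length $a$, then $\mathbb Ee^{X-\mathbb EX}\le e^{a^2/8}$.
- *Gaussian concentration:* if $H$ is $a$-Lipschitz for $|\cdot|$, then $\mathbb Ee^{H(G)-\mathbb EH(G)}\le e^{a^2/2}$.
- *Anderson's inequality:* translating a symmetric convex set does not increase its measure under a centered Gaussian law.

## II. Problem Formulation

Consider the constraint-coupled DRAP

$$f^\star=\min_{x_i\in\mathcal X_i}\ f(\mathbf x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad M(\mathbf x)=\sum_{i=1}^nz_i(x_i)=0,\tag{2}$$

where $z_i(x_i)=A_ix_i-d_i\in\mathbb R^m$ is the local mismatch. The *type* of agent $i$ is its private data $(f_i,\mathcal X_i,A_i,d_i)$.

*Assumption 1:* Each $\mathcal X_i$ is nonempty, compact and convex, each $f_i$ is convex and continuous, and $|z_i|\le1$ on $\mathcal X_i$.

*Assumption 2:* The communication graph is undirected and connected.

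*Assumption 3:* Problem (2) is feasible, and there is $\mu^\star$ with $\|\mu^\star\|_*\le1$ such that $f(\mathbf x)-\mu^{\star\top}M(\mathbf x)\ge f^\star$ on $\prod_i\mathcal X_i$.

The two bounds equal to one fix the units. With a capacity bound $Z$ and a price bound $R$, the right side of (1) is multiplied by $Z$, and $\alpha$ is replaced by $\alpha/(RZ)$. Thus $R$ enters only through an iterated logarithm.

An *algorithm* exchanges a finite sequence of messages, called the transcript $T$. The earlier messages determine the next sender. Each message, and each final decision $x_i\in\mathcal X_i$, is a measurable function of the agent's type, its private random seed and the earlier messages. The seeds are independent. The attacker sees $T$, while the final decisions stay local, as in [1]. An iteration that runs forever is covered at each finite time. Throughout, $0<\epsilon\le1$, $\alpha>0$ and $0<\delta\le1/16$.

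*Definition 1:* An algorithm is $\epsilon$-*differentially private* if
$$\mathbb P(T\in\mathcal O)\le e^\epsilon\,\mathbb P'(T\in\mathcal O)$$
for all measurable $\mathcal O$ and any two instances that satisfy Assumption 1 and differ in the type of one agent.

*Definition 2:* An algorithm is $(\alpha,\beta,\delta)$-*accurate* if, on every instance satisfying Assumptions 1–3,
$$\mathbb P\big(f(\mathbf x)\le f^\star+\alpha\ \text{ and }\ \|M(\mathbf x)\|\le\beta\big)\ge1-\delta.$$
The infimum of such $\beta$ over $\epsilon$-differentially private algorithms is $\beta^\star$.

Here $\delta$ is a failure probability for accuracy only. The privacy guarantee is pure.

## III. Algorithm Development

Let $\chi_i(\mu)$ be the minimum-norm minimizer of $f_i(x)-\mu^\top z_i(x)$ over $\mathcal X_i$. The following proposition reduces (2) to the choice of a weighted sequence of prices.

*Proposition 1:* Take prices $\mu(t)$ and weights $c(t)>0$ with sum $W$. Put
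$$\bar z(t)=\frac1n\sum_iz_i(\chi_i(\mu(t))),\qquad x_i=\frac1W\sum_tc(t)\chi_i(\mu(t)).$$
Under Assumptions 1 and 3, $M(\mathbf x)=\frac nW\sum_tc(t)\bar z(t)$ and

$$-\|M(\mathbf x)\|\le f(\mathbf x)-f^\star\le\frac nW\sum_tc(t)\mu(t)^\top\bar z(t).\tag{3}$$

*Proof:* The identity holds because $z_i$ is affine. The left inequality follows from Assumption 3. Comparing each $\chi_i(\mu(t))$ with an optimal solution gives $\sum_if_i(\chi_i(\mu(t)))\le f^\star+n\mu(t)^\top\bar z(t)$. Averaging and convexity give the right inequality. ∎

Noise perturbs the right side of (3) in proportion to the size of the prices. A deliberate mismatch can offset this perturbation, provided that the prices have the right size. That size is unknown, so we keep one mismatch tracker for each candidate size and let all trackers share the same reports.

Reports are masked as follows. For $|z|\le1$ and $\sigma\ge4$, put $b=\sqrt{\pi/2}\,|z|/\sigma$. Draw $G$ and set $R_\sigma(z)=\sigma G$ with probability $(1+b\,\mathrm{sgn}(z^\top G))/2$. Otherwise set $R_\sigma(z)=-\sigma G$.

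*Lemma 1:* The report $\hat z=R_\sigma(z)$ has the following properties.

i) $\mathbb E\hat z=z$, and its density is at most twice that of $\sigma G$.

ii) The densities for any two inputs have ratio at most $e^{4/\sigma}$.

iii) If $H$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(H(\hat z)-\mathbb EH(\hat z))}\le e^{4\lambda^2\sigma^2}$ for all $\lambda$.

*Proof:* The density of $\hat z$ relative to $\sigma G$ is $v\mapsto1+b\,\mathrm{sgn}(z^\top v)$, which gives i). For ii), use $b\le b_0:=1.26/\sigma$ and $\ln\frac{1+b_0}{1-b_0}\le3b_0\le4/\sigma$.

For iii), let $\hat z'$ be an independent copy. By Jensen's inequality and symmetry, the left side is at most $\mathbb E\cosh(\lambda H(\hat z)-\lambda H(\hat z'))$. Since $\cosh-1\ge0$, part i) and Gaussian concentration bound this by $1+4(e^{\lambda^2\sigma^2}-1)\le e^{4\lambda^2\sigma^2}$. ∎

The parameters of the algorithm are

$$\ell=w^2+2\ln\frac{84\Lambda}\delta,\quad\eta=\frac{30\sqrt n}\epsilon,\quad\Delta=\eta\sqrt\ell,\quad\lambda=\frac\ell\Delta,\quad\gamma=\frac{100\Delta}n.$$

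The price scales are $r_k=2^{k-K}$ for $0\le k\le K$, where $K=\max\{0,\lceil\log_2(45\Delta/\alpha)\rceil\}$. Since $K+1\le14\Lambda+\frac12\log_2\ell\le14\Lambda e^{\ell/2}$,

$$6(K+1)e^{-\ell}\le\delta.\tag{4}$$

Define $\Psi(y)=\mathbb E\|y+\eta G\|$. This function is smooth, convex and 1-Lipschitz. It satisfies $\Psi(y)\ge\|y\|$ and $\Psi(0)=\eta w\le\Delta$.

**Algorithm 1: Multiscale mismatch tracking**

1. If $\gamma>1$, each agent outputs $\chi_i(0)$ and stops.

2. One agent draws $i(1),\dots,i(n)$ independently and uniformly from $\{1,\dots,n\}$. Put $\sigma(t)=2^{j+2}/\epsilon$ if time $t$ is the $j$-th appearance of $i(t)$. The schedule is redrawn until $\sum_t\sigma(t)^2\le\eta^2$, and is then broadcast.

3. All agents set $y_k=0\in\mathbb R^m$ and $V_k=W_k=0$ for $0\le k\le K$.

4. For $t=1,\dots,n$:

   (a) Put $U_k=\Psi(y_k)-\Psi(0)-\gamma W_k$. Find $\rho(t)>0$ such that the weights $c_k(t)=r_k/(r_k+\rho(t))$ satisfy
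   $$\sum_kc_k(t)e^{\lambda U_k}=\sum_k(1-c_k(t))e^{\lambda V_k}.\tag{5}$$

   (b) Set the price $\mu(t)=\rho(t)u(t)$, where
   $$u(t)=-\frac{\sum_kc_k(t)e^{\lambda U_k}\nabla\Psi(y_k)}{\sum_kc_k(t)e^{\lambda U_k}}.\tag{6}$$

   (c) Agent $i=i(t)$ broadcasts $\hat z(t)=R_{\sigma(t)}(z(t))$, where $z(t)=z_i(\chi_i(\mu(t)))$.

   (d) All agents update
   $$y_k\leftarrow y_k+c_k(t)\hat z(t),\qquad W_k\leftarrow W_k+c_k(t),$$
   $$V_k\leftarrow V_k+(1-c_k(t))\big(u(t)^\top\hat z(t)+\gamma\big).$$

5. Let $\hat k$ be the smallest $k$ with $W_k\ge n/3$. Agent $i$ outputs $x_i^{\hat k}$, where $x_i^k=W_k^{-1}\sum_tc_k(t)\chi_i(\mu(t))$. If there is no such $k$, it outputs $\chi_i(0)$.

Broadcasts are relayed along a spanning tree. As $\rho$ grows, the left side of (5) decreases to zero and the right side increases from zero, so (5) has a unique solution. Also,

$$|u(t)|\le1,\qquad c_k(t)\mu(t)=r_k(1-c_k(t))u(t).\tag{7}$$

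Thus $y_k$ tracks the mismatch in Proposition 1, and $V_k$ tracks the cost bound in (3) with an added margin.

## IV. Accuracy Analysis

In this section, we show that the price rule controls all trackers at once. The first lemma bounds the effect of one noisy step.

*Lemma 2:* Let $H$ be either $v\mapsto\Psi(y+cv)$ with $0\le c\le1$, or a 1-Lipschitz affine function. Let $\hat z=R_\sigma(z)$, and let $D$ be a centered random vector with $|D|\le2$. Then

$$\ln\mathbb Ee^{\lambda H(\hat z)}\le\lambda H(0)+\lambda\nabla H(0)^\top z+5\ell\sigma^2/\eta^2,\tag{8}$$
$$\ln\mathbb Ee^{\lambda H(\hat z-z)}\le\lambda H(0)+5\ell\sigma^2/\eta^2,\tag{9}$$
$$\ln\mathbb Ee^{\lambda H(D)}\le\lambda H(0)+4\ell/\eta^2.\tag{10}$$

*Proof:* The remainder $B(v)=H(v)-H(0)-\nabla H(0)^\top v$ is nonnegative, and it vanishes in the affine case. In the other case, Lemma 1 i) gives
$$\mathbb EB(\hat z)\le2\,\mathbb EB(\sigma G)=2\Big(\mathbb E\big\|y+\sqrt{\eta^2+c^2\sigma^2}\,G\big\|-\mathbb E\|y+\eta G\|\Big)\le\frac{\sigma^2w}\eta.$$
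Together with Lemma 1 iii), $\lambda=\sqrt\ell/\eta$ and $w\le\sqrt\ell$, this proves (8).

For (9), apply (8) to $H(\cdot-z)$ and use $H(-z)+\nabla H(-z)^\top z\le H(0)$.

For (10), let $g$ be the almost everywhere defined gradient of $\|\cdot\|$. For a unit vector $v$, Gaussian integration by parts gives
$$v^\top\nabla^2\Psi(y)v=\eta^{-1}\mathbb E[(v^\top g(y+\eta G))(v^\top G)]\le1/\eta.$$
Hence $\mathbb EH(D)\le H(0)+2/\eta$. Since $|H(D)-H(0)|\le2$ and $\ell\ge1$, Hoeffding's lemma gives (10). ∎

*Lemma 3:* Suppose Assumptions 1–3 hold and $\gamma\le1$. For each $s\ge0$, with probability at least $1-\delta e^{-s}$, all $k$ satisfy

$$\|M(\mathbf x^k)\|\le\frac n{W_k}\big[\gamma W_k+(17+2s)\Delta\big],\tag{11}$$
$$f(\mathbf x^k)-f^\star\le\frac{nr_k}{W_k}\big[(15+2s)\Delta-\gamma(n-W_k)\big].\tag{12}$$

*Proof:* First run the algorithm without redrawing the schedule. If agent $i$ appears $n_i$ times, then $\mathbb E4^{n_i}=(1+3/n)^n\le e^3$. Therefore
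$$\mathbb E\sum_t\sigma(t)^2\le\frac{16}{\epsilon^2}\cdot\frac43e^3n<\frac{\eta^2}2.$$
The schedule is thus accepted with probability at least $1/2$, and conditioning on acceptance at most doubles any failure probability.

Without redrawing, $i(t)$ is uniform and independent of the earlier indices and reports, which determine $\mu(t)$. So $z(t)$ has conditional mean $\bar z(t)$.

Consider the potential $\Phi=\sum_k(e^{\lambda U_k}+e^{\lambda V_k})$. Condition on the past and on $i(t)$, drop the argument $t$, and put
$$a_k=c_k(\nabla\Psi(y_k)^\top z-\gamma),\qquad b_k=(1-c_k)(u^\top z+\gamma).$$
These numbers lie in $[-2,2]$. By (5) and (6),
$$\sum_k(e^{\lambda U_k}a_k+e^{\lambda V_k}b_k)=0.$$
Apply (8) to each term of the updated potential $\Phi^+$. Then apply Hoeffding's lemma to the distribution that gives $a_k$ and $b_k$ the weights $e^{\lambda U_k}/\Phi$ and $e^{\lambda V_k}/\Phi$. This yields

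$$\mathbb E\Phi^+\le e^{5\ell\sigma^2/\eta^2}\sum_k\big(e^{\lambda(U_k+a_k)}+e^{\lambda(V_k+b_k)}\big)\le e^{\ell(5\sigma^2+2)/\eta^2}\,\Phi.\tag{13}$$

Next consider the running errors
$$E_k=\sum_tc_k(t)(\hat z(t)-\bar z(t)),\qquad P_k=\sum_t(1-c_k(t))u(t)^\top(\bar z(t)-\hat z(t)).$$
Split each increment using $\hat z-\bar z=(z-\bar z)+(\hat z-z)$. Apply (9) conditionally on $i(t)$, and then (10). Together with (13), this shows that the $2K+3$ processes $\Phi$, $e^{\lambda\Psi(E_k)}$ and $e^{\lambda P_k}$ become supermartingales when multiplied by
$$\exp\Big(-\frac\ell{\eta^2}\sum_{t'\le t}(5\sigma(t')^2+4)\Big).$$
On an accepted schedule this factor is at least $e^{-6\ell}$.

By Markov's inequality, each supermartingale ends above $e^{\ell+s}$ times its initial value with probability at most $e^{-\ell-s}$. By (4), after conditioning on acceptance, none does so with probability at least $1-\delta e^{-s}$. Initially $\Phi=2K+2\le e^\ell$. On this event, therefore,
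$$U_k,\ V_k,\ \|E_k\|\le(8+s)\Delta,\qquad P_k\le(7+s)\Delta.$$

Finally, $\sum_tc_k(t)\bar z(t)=y_k-E_k$ and $\|y_k\|\le U_k+\Delta+\gamma W_k$. By (7),
$$\sum_tc_k(t)\mu(t)^\top\bar z(t)=r_k\big(P_k+V_k-\gamma(n-W_k)\big).$$
Proposition 1 now gives (11) and (12). ∎

*Theorem 1:* For every $n$ and every norm, Algorithm 1 is $(\alpha,\beta,\delta)$-accurate with $\beta=\min\{n,151\Delta\}$.

*Proof:* The mismatch never exceeds $n$. If $\gamma>1$, then $\beta=n$ and the output has cost at most $f^\star$. So let $\gamma\le1$, and work on the event of Lemma 3 with $s=0$.

Add (11) and (12) for $k=K$, where $r_K=1$. The sum of the left sides is nonnegative by (3). Hence $\gamma(n-2W_K)\le32\Delta$, that is, $W_K\ge0.34n$. Thus $\hat k$ exists, and (11) gives $\|M(\mathbf x^{\hat k})\|\le151\Delta$.

If $\hat k=0$, then (12) bounds the excess cost by $45r_0\Delta\le\alpha$. If $\hat k\ge1$, then $c_{\hat k}(t)\le2c_{\hat k-1}(t)$ implies $W_{\hat k}<2n/3$. In that case $\gamma(n-W_{\hat k})>33\Delta$, and the right side of (12) is negative. ∎

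*Remark 1:* The cost can fall below $f^\star$ because the algorithm uses its mismatch allowance. The target $\alpha$ affects the number of trackers logarithmically and does not affect the number of reports. If the costs are $\varphi$-strongly convex, Assumption 3 also gives $|\mathbf x-\mathbf x^\star|^2\le2(\alpha+\beta)/\varphi$ on the same event.

## V. Differential Privacy and the Optimal Trade-off

In this section, we prove that Algorithm 1 is private and that no private algorithm improves its mismatch by more than a constant factor.

*Theorem 2:* Algorithm 1 is $\epsilon$-differentially private.

*Proof:* The schedule does not depend on the types, and the prices are functions of earlier reports. Changing the type of agent $i$ therefore changes only the conditional densities of its own reports. By Lemma 1 ii), the density of its $j$-th report changes by a factor of at most $e^{\epsilon2^{-j}}$. The product of these factors is at most $e^\epsilon$. ∎

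The next lemma applies to every private algorithm.

*Lemma 4:* Consider an $\epsilon$-differentially private algorithm. Fix a finite set of types and a reference instance with transcript law $\mathbb P_0$.

i) For types $(\omega_i)$, the transcript has density $\prod_iL_i(T,\omega_i)$ relative to $\mathbb P_0$. Here $L_i=1$ at the reference type, and $L_i(T,\omega)\le e^\epsilon L_i(T,\omega')$. Given $T$ and the types, the outputs are independent, and the law of $x_i$ depends only on $(T,\omega_i)$.

ii) Let $N$ agents have independent random types, with the other types fixed. Change each of the $N$ type distributions by at most $\tau$ in total variation. The two transcript laws $Q,Q'$ satisfy
$$\mathrm{KL}(Q\|Q')\le\ln\mathbb E_Q\frac{dQ}{dQ'}\le3N\tau^2\epsilon^2.$$

*Proof:* i) Observing a message conditions only the seed of its sender. By induction, the seeds remain independent given the past messages, and the conditional law of each depends only on those messages and its owner's type. Each message thus has a conditional law determined by the past and the sender's type. Take densities relative to the average of these laws over the finite type set, and group the factors by sender. Privacy makes all transcript laws equivalent, so we may divide by the reference factors. Definition 1 gives the ratio bound almost surely.

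ii) We have $dQ/dQ'=\prod_iR_i$, where $R_i$ is the ratio of two averages of $L_i(T,\cdot)$. These averages differ by at most $\kappa\min_\omega L_i(T,\omega)$, with $\kappa=\tau(e^\epsilon-1)$. So $R_i$ and $1/R_i$ are both at most $1+\kappa$, and
$$0<R_i\le2+\kappa^2-1/R_i.$$
For every set $I$ of agents, $\mathbb E_Q\prod_{i\in I}R_i^{-1}=1$, because this is the total mass of the law in which only the agents in $I$ are changed. Expanding the product gives $\mathbb E_Q\prod_iR_i\le(1+\kappa^2)^N$. Now use $\kappa^2\le3\tau^2\epsilon^2$ and Jensen's inequality. ∎

*Theorem 3:* There are absolute constants $c,C>0$ such that, for every norm and all $n\ge Cm^6/\epsilon^2$,
$$\beta^\star\ge c\min\Big\{n,\ \frac{\sqrt n}\epsilon\Big(w+\sqrt{\ln(\Lambda/\delta)}\Big)\Big\}.$$
Together with Theorems 1 and 2, this proves (1).

*Proof:* Fix a private $(\alpha,\beta,\delta)$-accurate algorithm and put $N=\lfloor n/2\rfloor$. We use $N$ agents with random types and $N$ with fixed types. An *idle* agent has zero cost and zero mismatch, and any remaining agent is idle. The terms involving $\delta$, $w$ and $\Lambda$ are treated in turn.

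In Steps 1 and 2, all costs are zero and each random agent has a prescribed mismatch $z_i$. Each fixed agent may choose any mismatch in the Euclidean unit ball. Assumption 3 holds with $\mu^\star=0$. Let $F$ be the total mismatch of the fixed agents. By Lemma 4 i), $F$ is independent of the random types given $T$.

**Step 1: the confidence term.** Let
$$\tau=\min\Big\{1,\frac{\sqrt{\ln(1/\delta)/N}}{4\epsilon}\Big\},\qquad S=N\tau,$$
and suppose $\beta\le S/5$. If all random agents are idle, then $\mathbb P_0(\|F\|>\beta)\le\delta$.

Now let each random agent have $z_i=v_0$ with probability $\tau$ and be idle otherwise. Call the resulting law $Q$. At least $S/2$ agents are active with probability at least $1-4/S$. Since $S$ is large, accuracy gives $Q(\|F\|>\beta)\ge1/2$. By data processing,
$$\mathrm{KL}(Q\|\mathbb P_0)\ge\tfrac12\ln(1/\delta)-\ln2\ge\tfrac14\ln(1/\delta).$$
Lemma 4 gives the upper bound $\frac3{16}\ln(1/\delta)$, a contradiction. Hence $\beta>S/5$.

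**Step 2: the dimension term.** We may assume $w\ge400$, since otherwise Step 1 covers this term.

With $g$ the gradient of $\|\cdot\|$, let $B=\mathbb E[g(G)G^\top]$. This is the Hessian at zero of the convex function $y\mapsto\mathbb E\|y+G\|$, so it is symmetric and positive semidefinite. Its trace is $w$. Work in an orthonormal eigenbasis $e_1,\dots,e_m$ of $B$. If $H\succ0$ has all diagonal entries at most $5$, then

$$\mathbb E\|H^{-1/2}G\|\ge\mathbb E\,g(G)^\top H^{-1/2}G=\sum_jB_{jj}(H^{-1/2})_{jj}\ge w/\sqrt5.\tag{14}$$

The last step uses Jensen's inequality in the form $(H^{-1/2})_{jj}\ge H_{jj}^{-1/2}$.

Put $R=10\sqrt m$ and $\tau=1/(\epsilon\sqrt N)$. Let $\theta$ be a standard Gaussian vector conditioned on the ball $\mathcal B=\{|\theta|\le3R\}$. Given $\theta$, each random agent has $z_i=e_j$ with probability $p_j=1/(2m)+\tau\theta_j$ and is idle otherwise. For $C$ large, $0\le p_j\le1/m$.

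We first show that $T$ cannot locate $\theta$. By Lemma 4 i), the likelihood of $\theta$ is proportional to $\prod_i(1+a_i^\top\theta)$. The vectors $a_i$ depend on $T$ and satisfy $|a_{ij}|\le\tau(e^\epsilon-1)\le2/\sqrt N$. On $\mathcal B$ we have $|a_i^\top\theta|\le60m/\sqrt N$. Replacing each logarithm by its second-order expansion therefore changes the log-likelihood by at most $N(60m/\sqrt N)^3\le1/3$.

So the posterior is at most $2\nu$, where $\nu$ is a Gaussian law conditioned on $\mathcal B$, with precision matrix $H=I+\sum_ia_ia_i^\top$. Note that $H\succeq I$ and $H_{jj}\le5$.

Write the density of $\nu$ as $e^{-J}$, and let $\theta_0$ minimize $J$ on $\mathcal B$. If $\theta\in\mathcal B$ and $|\theta-\theta_0|\ge R$, strong convexity gives $J((\theta+\theta_0)/2)\le J(\theta)-R^2/8$. A change of variables yields
$$\nu(|\theta-\theta_0|\ge R)\le2^me^{-R^2/8}<0.01.$$
There are two cases.

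- If $|\theta_0|>2R$, then $\nu(|\theta|\le R)<0.01$.
- If $|\theta_0|\le2R$, then $\theta_0$ is the mean of the unconditioned Gaussian, which gives $\mathcal B$ mass at least $0.99$. Anderson's inequality, (14) and Gaussian concentration show that every $\|\cdot\|$-ball of radius $w/5$ has $\nu$-mass less than $0.01$.

Since $\mathbb P(|\theta|>R)\le0.01$, every estimator $\hat\theta$ that is independent of $\theta$ given $T$ satisfies

$$\mathbb P(\|\hat\theta-\theta\|\le w/5)\le0.03.\tag{15}$$

On the other hand, let $N_j$ count the agents with $z_i=e_j$. Given $\theta$, we have $\mathbb E\max_jN_j\le N/m+\sqrt N\le2N/m$. Symmetrization, followed by replacing random signs with Gaussian multipliers, gives
$$\mathbb E\Big\|\sum_iz_i-Np\Big\|\le\sqrt{2\pi}\,\mathbb E\big\|\mathrm{diag}(\sqrt{N_j})\,G\big\|\le\sqrt{2\pi}\,w\,\mathbb E\max_j\sqrt{N_j}\le4w\sqrt{N/m}.$$
By Markov's inequality, this sampling error exceeds $N\tau w/10$ with probability at most $40/\sqrt m\le0.1$.

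If $\beta\le N\tau w/10$, the estimator
$$\hat\theta=-\frac1{N\tau}\Big(F+\frac N{2m}\sum_je_j\Big)$$
is within $w/5$ of $\theta$ with probability at least $0.8$. This contradicts (15). Hence $\beta>w\sqrt N/(10\epsilon)$.

**Step 3: the cost term.** Let $h=\lfloor\log_2(\Lambda/10)\rfloor$. We may assume $h\ge1000$, since otherwise Step 1 covers this term. Then $h\ge\ln\Lambda$. Put
$$\tau=\min\Big\{1,\frac{\sqrt{h/N}}{40\epsilon}\Big\},\qquad S=N\tau,$$
and suppose $\beta\le0.01S$. Since $S\ge0.4\sqrt n/\epsilon$, the definition of $\Lambda$ gives

$$\alpha\le0.1S\cdot100^{-2^h}.\tag{16}$$

Order the $2^h-1$ internal nodes of a complete binary tree of depth $h$ so that each node follows its left subtree and precedes its right subtree. Give the $j$-th node the unit cost $100^{j-2^h}$. Draw a uniform path $b\in\{0,1\}^h$, where $1$ means a right turn.

Each random agent is idle with probability $1-\tau$. Otherwise it draws $d$ uniformly from $\{1,\dots,h\}$ and becomes a supplier with $x\in[0,1]$, mismatch $xv_0$, and the unit cost of the node $b_{<d}$. Each fixed agent has $x\in[0,0.4\tau]$, mismatch $(x-0.4\tau)v_0$ and unit cost $1$. The total demand is $0.4S$. Every such instance has a clearing price in $[0,1]$, so Assumption 3 holds with $\mu^\star$ equal to that price times $v_0$.

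Call a supplier *cheap* if $b_d=1$ and *expensive* if $b_d=0$. Let $\bar c$ be the largest unit cost of a right-turn node on the path. All right-turn nodes precede all left-turn nodes. Hence expensive suppliers and fixed agents have unit cost at least $100\bar c$. Let $Z$ be the output of the cheap suppliers minus that of the expensive ones. We bound $\mathbb EZ$ in two ways.

The number of cheap suppliers has mean $S/2$ and variance at most $S/2+S^2/(4h)$. So, with probability at least $0.9$, there are at least $0.4S$ of them and the algorithm is accurate. On this event $f^\star\le0.4S\bar c$, and (16) bounds the algorithm's cost by $0.5S\bar c$. Expensive suppliers and fixed agents then produce at most $0.005S$, while total production is at least $0.39S$. Hence $Z\ge0.38S$.

Off this event, $-Z$ is at most the number of suppliers, which has mean $S$ and variance at most $S$. Therefore

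$$\mathbb EZ\ge0.342S-0.1S-\sqrt S\ge0.2S.\tag{17}$$

Now fix a random agent $i$, and use the instance with all random agents idle as the reference. Let $\mathbb E^i$ refer to the experiment in which $i$ is idle and the others are drawn as above. Put $\psi(T,\omega)=L_i(T,\omega)\,\mathbb E[x_i\mid T,\omega_i=\omega]$, which lies in $[0,e]$. By Lemma 4 i), agent $i$ contributes
$$\frac\tau h\sum_{d=1}^h\mathbb E^i\big[(2b_d-1)\psi(T,b_{<d})\big]$$
to $\mathbb EZ$.

By Pinsker's inequality, the $d$-th expectation is at most $e\sqrt{2I(b_d;T\mid b_{<d})}$, where $I$ denotes mutual information in this experiment. These conditional informations sum to $I(b;T)$, which is at most $3N\tau^2\epsilon^2$ by Lemma 4 ii). Applying the Cauchy–Schwarz inequality and summing over $i$ gives
$$\mathbb EZ\le Se\sqrt{6N\tau^2\epsilon^2/h}<0.17S.$$
This contradicts (17), so $\beta>0.01S$.

The largest of the three lower bounds gives the theorem. ∎

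*Remark 2:* Fix $\delta=1/16$. When $\beta$ lies between a large constant times $w\sqrt n/\epsilon$ and a small constant times $n$, inverting (1) shows that the best achievable excess cost is
$$\alpha=\frac{\sqrt n}\epsilon\exp\Big(-\exp\big(\Theta(\epsilon^2\beta^2/n)\big)\Big).$$
Letting $\alpha\to0$ shows that a guarantee of no excess cost at all forces a mismatch of order $n$.

*Remark 3:* The threshold $w\sqrt n/\epsilon$ is of order $\sqrt{nm}/\epsilon$ in the Euclidean norm. For the largest imbalance among the $m$ resources, it is only of order $\sqrt{n\ln(2m)}/\epsilon$. The noise accumulated by diff-DMAC under the calibration of [1, Theorem 3] already has root mean square at least of order $\sqrt{nm}/\epsilon$ when the protected translations are comparable to the capacities. In that regime, protecting the whole local problem needs no larger order of mismatch.

## VI. Application to Multi-Microgrid Systems

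In this section, we return to the motivating example of [1]. Suppose each microgrid can operate in isolation, meaning that $z_i(x)=0$ has a solution in $\mathcal X_i$. Let $x_i^0$ be a cheapest one. Zero mismatch is then attainable without communication. The question becomes how much of the saving $\Gamma=f(\mathbf x^0)-f^\star$ is attainable with a small mismatch. We use the Euclidean norm and put $\beta_0=\sqrt{nm}/\epsilon$.

*Theorem 4:* There are absolute constants $C_0,C$ such that the following holds for $n\ge Cm^2/\epsilon^2$. Consider the instances that satisfy Assumptions 1–3, allow isolated operation, and have $\Gamma\ge C_0\beta_0$. Among $\epsilon$-differentially private algorithms with $\mathbb E|M(\mathbf x)|^2\le\beta^2$ on all these instances, the best worst-case value of $\mathbb E[f(\mathbf x^0)-f(\mathbf x)]/\Gamma$ is $\Theta(\min\{1,\beta/\beta_0\})$.

*Proof:* For achievability, run Algorithm 1 with $\alpha=\sqrt n/\epsilon$ and $\delta=1/16$, and output $\mathbf x^0$ if $\hat k$ does not exist. Then $\Delta\asymp\beta_0$ and $\gamma\le1$. The index $\hat k$ exists with probability at least $15/16$.

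By Lemma 3, the event that $\hat k$ exists and either $|M|>(151+6s)\Delta$ or $f-f^\star>(45+6s)\Delta$ has probability at most $e^{-s}$. Integrating over $s$ gives $\mathbb E|M|^2\le C_1^2\beta_0^2$ for an absolute constant $C_1$. It also gives an expected saving of at least $15\Gamma/16-51\Delta\ge\Gamma/2$.

Each agent now moves only the fraction $\min\{1,\beta/(C_1\beta_0)\}$ of the way from $x_i^0$ to this output. This multiplies the mismatch by that fraction. By convexity, it retains at least that fraction of the saving.

For the converse, take $N=\lfloor n/2\rfloor$ fixed agents as in Step 1 of Theorem 3. Put $\zeta=m/(2\epsilon\sqrt N)\le1/2$ and draw $b$ uniformly from $\{\pm1\}^m$. Each of $N$ further agents has type $(j,\pm)$ with probability $(1\pm\zeta b_j)/(2m)$. Such an agent has $x\in[0,1]$, cost $-x$ and mismatch $\pm xe_j$. Every resulting instance has $\mu^\star=0$ and $\Gamma=N\ge C_0\beta_0$. The saving achieved is the total traded volume.

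Fix $j$, and condition on $T$ and on all coordinates of $b$ except $b_j$. Let $p$ be the conditional probability that $b_j=1$. Given also $b_j=\pm1$, let $A_\pm$ and $B_\pm$ be the expected total volumes of types $(j,+)$ and $(j,-)$, respectively.

By Lemma 4 i), the conditional probability that agent $i$ has type $\omega$ equals its prior probability times $L_i(T,\omega)$, divided by a normalizer. Flipping $b_j$ changes the type distribution by $\zeta/m$ in total variation. It therefore changes the normalizer by a factor of at most $1+1.72\zeta$. Since
$$\frac{1+\zeta}{(1-\zeta)(1+1.72\zeta)}\ge1+\frac\zeta{10},$$
we obtain $A_+\ge(1+\zeta/10)A_-$ and $B_-\ge(1+\zeta/10)B_+$.

The conditional mean mismatch of the fixed agents does not depend on $b_j$. Hence the two conditional means of the coordinate $M_j$ differ by
$$(A_+-A_-)+(B_--B_+)\ge\frac\zeta{11}(A_++B_-)\ge\frac\zeta{11}\bar v_j,$$
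where $\bar v_j$ is the conditional expected volume in resource $j$. It follows that
$$\mathbb EM_j^2\ge(\zeta/11)^2\,\mathbb E[p(1-p)\bar v_j^2].$$

Lemma 4 ii) with $\tau=\zeta/m$ gives
$$\mathbb E\frac1{p(1-p)}=\mathbb E\Big[2+\frac p{1-p}+\frac{1-p}p\Big]\le3+e^{3/4}<6.$$
Two applications of the Cauchy–Schwarz inequality now yield
$$\beta^2\ge\sum_j\mathbb EM_j^2\ge\frac{\zeta^2}{726}\sum_j(\mathbb E\bar v_j)^2\ge\frac{\zeta^2}{726\,m}\Big(\sum_j\mathbb E\bar v_j\Big)^2.$$
Thus the expected saving is at most $94N\beta/\beta_0$ on some instance. On these instances it never exceeds $N=\Gamma$. ∎

## VII. Conclusion

The trade-off between privacy, cost and mismatch in convex constraint-coupled resource allocation has been determined up to absolute constants, with the whole local problem protected. A mismatch of order $\sqrt n\,\mathbb E\|G\|/\epsilon$ is unavoidable in general. Beyond that level, the optimal excess cost decays doubly exponentially, and multiscale mismatch tracking attains it. Below that level, in the Euclidean norm, self-sufficient microgrids can retain only a proportional share of their saving.

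The results have three limitations. The general lower bound is proved for $n\ge Cm^6/\epsilon^2$. The algorithm uses $n$ sequential broadcasts and assumes exact local minimization and exact evaluation of $\Psi$ and its gradient. The constants have not been optimized, and no numerical performance is claimed.
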